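\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\LL}{\mathbb L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bs}{B_{\rm st}}
\newcommand{\lo}{\eta_{\rm lo}}
\newcommand{\hi}{\eta_{\rm hi}}
\begin{document}

\title{Inertia and Rare Failures under Slowly Fluctuating Power Generation in Nonlinear Lossless Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether fluctuating renewable generation calls for more inertia is usually judged from quadratic metrics of linearized grids. Here we study the probability that the nonlinear grid fails, meaning that a line reaches its angle limit or that the synchronizing torques are lost. We consider lossless swing equations on any connected network with inhomogeneous inertia and damping. Every node is subject to Gaussian noise with correlation time $\tau$ and a spectrum decaying as $\nu^{-\beta}$, $1<\beta\le2$. For weak noise of amplitude $\epsilon$ and long observation times, the failure probability behaves as $\exp(-B/\epsilon^2)$. We prove three results on $B$ as $\tau\to\infty$, the last two for almost all power injections. First, if all inertias are small compared to $\tau^{2-2/\beta}$, then $B$ tends to a static power-flow margin in which inertia does not appear. Second, once two machines exceed this threshold by a power of $\tau$, $B$ tends to zero. Inertia then makes failures exponentially more likely, and we determine the order of $B$ for all inertia distributions up to an arbitrarily small power of $\tau$. Third, for bounded damping and spatially uncorrelated noise, no amount or placement of inertia asymptotically outperforms the inertialess grid whose damping is proportional to the local noise variance. On radial networks, the first result gives an explicit exponent for pole slipping.
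\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ind} and solar generation bring fluctuations into power grids and displace the rotating machines that provide inertia~\cite{Ulb14}. Planners need to know whether the lost inertia has to be replaced in order to withstand these fluctuations. The question has mostly been approached through quadratic performance metrics of the linearized dynamics~\cite{Poo17,Pag17,Col18}. Tyloo and Jacquod~\cite{Tyl21} computed one of them, the primary control effort, under colored noise and for a uniform damping-to-inertia ratio. Inertia drops out of their formula when the noise is slower than every time scale of the grid. They conjectured that this persists in inhomogeneous grids. They concluded that renewable fluctuations do not by themselves threaten stability at low inertia, and that they are best countered by a suitable distribution of damping.

These conclusions concern stability, but a quadratic metric describes typical small excursions. Failures are rare and large excursions, for which the nonlinearity of the power flow is essential. For white noise, Kramers' theory places inertia only in the prefactor of the escape rate~\cite{Sch17}. For colored noise, optimal escape paths have been computed numerically and by formal expansions near a saddle-node bifurcation~\cite{Hin19,Rit22}. Closest to our question, Ref.~\cite{Tyl19} found that the linearized angle variance of a homogeneous grid increases with inertia, and observed numerically that inertia can accelerate escape. Its escape criterion rests on a postulate linking this variance to the distance to a saddle. A separate line of work ignores the dynamics and looks for the most likely injections that violate a static constraint~\cite{Che11,Nes18,Jin26}. For a single overdamped particle, instanton calculations recover such a static picture at long correlation times~\cite{Bra89}. To our knowledge, it has not been established when this picture holds for nonlinear networks with inertia, nor whether some placement of inertia can improve on it.

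In this manuscript we answer both questions for the weak-noise exponent $B$ of the failure probability, in lossless grids with slow Gaussian noise on all nodes. The topology is arbitrary, no homogeneity is assumed, and nodes may be inertialess. We find that the order of $B$ is governed by the noise spectral density at a frequency set by the \emph{second largest} inertia. When this density is small and the common frequency relaxes faster than the noise varies, the static picture is exact (Theorem~\ref{th1}). When it is large, the noise pumps electromechanical oscillations and $B$ collapses (Theorem~\ref{th2}). Finally, $B$ obeys a ceiling that is uniform over all inertia distributions. For spatially uncorrelated noise, the ceiling is reached with no inertia at all, by a damping distribution that does not depend on the network (Theorem~\ref{th3}). The last two results use a nondegeneracy condition that holds for almost all injections.

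The main difficulty is the uniformity in inertia. The inertias may spread over many scales, and the nonlinearity may transfer energy from slow oscillations to fast ones, at whose frequencies the noise has almost no power. We construct failure paths that avoid this transfer.

The manuscript is organized as follows. Section~\ref{s2} fixes notation. Section~\ref{s3} introduces the model, the failure exponent and the static margins. Section~\ref{s4} states and proves the three theorems. Section~\ref{s5} applies them to radial networks and to the Kolmogorov spectrum. Section~\ref{s6} concludes.

\section{Mathematical Notation}\label{s2}
We write $\one=(1,\dots,1)^\top$ and call $\theta\mapsto\theta+\varphi\one$ a rotation. Subvectors and blocks are indexed by sets of nodes, as in $v_\ell$ and $\LL_{\ell h}$. The Euclidean norm is $|v|$, and $|v|_\Sigma^2=v^\top\Sigma^{-1}v$. For a function of time, $\|\eta\|$ is the $L^2$ norm and $\hat\eta(\nu)=\int e^{-{\rm i}\nu t}\eta(t)\,{\rm d}t$. A test function is smooth with compact support. Units are fixed throughout. Positive constants $c,C$ may change from line to line. They depend on the network, its operating state and limits, on $\Sigma$ and $\beta$, and on what is declared fixed in a statement. They never depend on the inertias or on $\tau$.

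\section{Power Grids and their Failure under Fluctuating Power Injections}\label{s3}
\subsection{Swing dynamics and secure region}
We consider $n\ge2$ nodes on a connected network with susceptances $b_{ij}=b_{ji}\ge0$ and balanced injections $P\in\one^\perp$. With constant voltage amplitudes and lossless lines, the angles $\theta\in\mathbb R^n$ respond to a power disturbance $\eta$ according to~\cite{Ber81}
\begin{equation}\label{swing}
M\ddot\theta+D\dot\theta+F(\theta)=\eta(t)\,.
\end{equation}
Here $M={\rm diag}\{m_i\}$ with $m_i\ge0$, $D={\rm diag}\{d_i\}$ with $d_i>0$, and $F=\nabla U$ with
\[
U(\theta)=-P^\top\theta-\sum_{i<j}b_{ij}\cos(\theta_i-\theta_j)\,.
\]
The Hessian $\LL(\theta)$ of $U$ is the Laplacian with weights $b_{ij}\cos(\theta_i-\theta_j)$. The potential is rotation invariant, $F\in\one^\perp$, and $F$ is bounded together with all its derivatives. We label the nodes so that $m_1\ge m_2\ge\dots\ge m_n$. There are finitely many labelings, so this does not affect constants.

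Each line is given an angle limit $\alpha_{ij}\in(0,\pi]$. The \emph{secure region} $\Omega$ is the set of $\theta$ such that
\begin{equation}
|\theta_i-\theta_j|<\alpha_{ij}\ \text{on all lines},\quad \LL(\theta)\succ0\ \text{on }\one^\perp .
\end{equation}
It is open, and bounded modulo rotations. The grid operates at $\theta^0\in\Omega$ with $F(\theta^0)=0$, and it \emph{fails} when $\theta$ leaves $\Omega$. If all $\alpha_{ij}\le\pi/2$, the second condition follows from the first. If all $\alpha_{ij}=\pi$, failure means that the synchronizing torques vanish in some direction or that a line angle reaches $\pi$.

Some results require the following condition.

\smallskip\noindent
\textbf{(N)} \textit{For every set $\ell$ of nodes with $1\le|\ell|\le n-2$, the block $\LL_{\ell\ell}(\theta)$ is invertible at every $\theta\in\overline\Omega$ with $F_\ell(\theta)=0$.}
\smallskip

\begin{prop}\label{geo}
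\textit{(a) Every point outside $\Omega$ is a limit of points outside $\overline\Omega$. (b) Condition (N) holds for all $P$ if all $\alpha_{ij}<\pi/2$. For arbitrary limits it holds for Lebesgue-almost all $P\in\one^\perp$.}
\end{prop}
\begin{IEEEproof}
(a) This is clear at points where a line limit is reached. Otherwise there is a nonconstant $v$ such that $G=v^\top\LL v$ is nonpositive at the point. One has $\Delta G=-2G$. If $G\ge0$ nearby, $G$ is superharmonic there with an interior zero, so it vanishes locally. By analyticity it vanishes everywhere, contradicting $G(0)>0$. Hence there are arbitrarily close points with $G<0$.

(b) If all $\alpha_{ij}<\pi/2$, all line weights are positive on $\overline\Omega$, and proper principal blocks of $\LL$ are positive definite. In general, suppose that (N) fails at $\theta$, and extend a null vector of $\LL_{\ell\ell}$ by zeros to a vector $v$. Since $\LL\succeq0$ and $v^\top\LL v=0$, we have $\LL v=0$. The rows of $\LL$ indexed by $\ell$ are therefore dependent. Thus $P_\ell$ is a critical value of $\theta\mapsto(\sum_jb_{ij}\sin(\theta_i-\theta_j))_{i\in\ell}$. Critical values form a null set by Sard's theorem, and $P\mapsto P_\ell$ maps $\one^\perp$ onto $\mathbb R^{|\ell|}$.
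\end{IEEEproof}

\subsection{Colored noise and failure exponent}
Fix a covariance matrix $\Sigma\succ0$ and $\beta\in(1,2]$. The grid starts at rest at $\theta^0$ and is driven by
\begin{equation}\label{noise}
\eta(t)=\epsilon\int_0^tk(t-t')\,\Sigma^{1/2}\,{\rm d}W(t')\,,
\end{equation}
where $W$ is a standard Wiener process, $k(t)\propto t^{\beta/2-1}e^{-t/\tau}$ and $\int_0^\infty k^2\,{\rm d}t=1$. For $t\gg\tau$ this noise becomes stationary, with covariance $\epsilon^2\Sigma$ and spectrum $\epsilon^2\Sigma S(\nu)$, where
\begin{equation}
S(\nu)=\frac{c_\beta\,\tau}{(1+\nu^2\tau^2)^{\beta/2}}\,,\qquad\int S(\nu)\,\frac{{\rm d}\nu}{2\pi}=1\,.
\end{equation}
The value $\beta=2$ gives the exponentially correlated noise of Ref.~\cite{Tyl21}. The value $\beta=5/3$ gives the Kolmogorov decay measured in wind power~\cite{Mil13}.

Let $T_\epsilon$ be the time of first failure. Our performance metric is the \emph{failure exponent}
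\begin{equation}\label{defB}
B=-\lim_{T\to\infty}\lim_{\epsilon\to0}\epsilon^2\log{\rm Prob}(T_\epsilon\le T)\,.
\end{equation}
A larger $B$ means a safer grid. To compute it we use the action
\[
I(\eta)=\frac12\int\frac{\hat\eta(\nu)^*\,\Sigma^{-1}\hat\eta(\nu)}{S(\nu)}\,\frac{{\rm d}\nu}{2\pi}\,,
\]
whose square root is a norm. The Cauchy--Schwarz inequality gives
\begin{equation}\label{sup}
\tfrac12|\eta(t)|_\Sigma^2\le I(\eta)\quad\text{for all }t\,.
\end{equation}
Since $\beta\le2$, for all nonzero $\nu,\nu'$ one has
\begin{equation}\label{comp}
S(\nu')\le S(\nu)\max\{1,\nu^2/\nu'^2\}\,.
\end{equation}
Consequently, for every $\kappa>0$,
\begin{equation}\label{H1}
I(\eta)\le \frac{C}{S(\kappa)}\left(\|\eta\|^2+\kappa^{-2}\|\dot\eta\|^2\right).
\end{equation}
We call a deterministic disturbance \emph{failing} if it has finite action, vanishes before some time, and drives the grid out of $\Omega$ from rest at $\theta^0$.

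\begin{prop}\label{ldp}
\textit{The limits in Eq.~\eqref{defB} exist, and $B$ is the infimum of $I$ over failing disturbances. The infimum may be restricted to test functions.}
\end{prop}
\begin{IEEEproof}
We use the large deviation principle for Gaussian measures~\cite[Sec.~3.4]{Deu89}. Let $X$ be a centered Gaussian element of a separable Banach space, and $J$ half its squared Cameron--Martin norm. As $\epsilon\to0$, $\epsilon^2\log{\rm Prob}(\epsilon X\in G)$ has lower limit at least $-\inf_GJ$ for open $G$, and upper limit at most $-\inf_GJ$ for closed $G$.

The noise~\eqref{noise} has continuous paths because $\beta>1$. On $C([0,T])$, $J(\eta)$ is the infimum of $\frac12\|\xi\|^2$ over $\xi\in L^2(0,\infty)$ with $\eta=k*\Sigma^{1/2}\xi$ on $[0,T]$. The filter $k$ is causal, and so is its inverse, whose transfer function is proportional to $(1+{\rm i}\nu\tau)^{\beta/2}$. By Plancherel's theorem, $J(\eta)$ is the smallest action of an extension of $\eta$ that vanishes for $t\le0$.

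The map $\eta\mapsto\theta$ is continuous on $C([0,T])$ by Gronwall's lemma. Leaving $\Omega$ by time $T$ is thus a closed event, and leaving $\overline\Omega$ is an open one. The two infima coincide. Indeed, suppose $\theta(t_1)\notin\Omega$, and take a test function $\chi$ on $(0,\infty)$ with $\chi(t_1)=1$. By Proposition~\ref{geo}(a) there are arbitrarily small $u$ with $\theta(t_1)+u\notin\overline\Omega$. The path $\theta+\chi u$ is produced by adding
\[
(\ddot\chi M+\dot\chi D)u+F(\theta+\chi u)-F(\theta)
\]
to $\eta$. This term tends to zero in $H^1$ as $u\to0$, hence in action by Eq.~\eqref{H1}. The inner limit therefore exists. The outer limit exists by monotonicity, and it has the stated value by time-translation invariance. Finally, test functions on $(0,\infty)$ are dense among the disturbances of finite action vanishing for $t\le0$, and leaving $\overline\Omega$ is an open condition.
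\end{IEEEproof}

\subsection{Static margins}
Let the injections be ramped from $P$ to $P+sf$, with $f\in\one^\perp$. The synchronous state follows ${\rm d}\theta/{\rm d}s=\LL(\theta)^\dagger f$ from $\theta^0$, where $\dagger$ denotes the pseudoinverse. Let $\mathcal F$ be the set of $f$ for which this solution exists in $\Omega$ up to $s=1$, and let $\Theta(f)$ be its endpoint. Then $\mathcal F$ is open in $\one^\perp$, bounded and star-shaped, $\Theta$ is smooth, and $F(\Theta(f))=f$.

An imbalance shared according to participation factors $a$, with $\one^\top a=1$, turns $\eta$ into $\Pi_a\eta=\eta-a\one^\top\eta$. Damping corresponds to $a_D=D\one/\tr D$. We define
\begin{align}
\Bs(a)&=\min\{\tfrac12|\eta|_\Sigma^2:\ \Pi_a\eta\notin\mathcal F\}\,,\label{Bst}\\
B_*&=\min\{\tfrac12|\eta|_\Sigma^2:\ \eta\in\one^\perp\setminus\mathcal F\}\,.\label{Bstar}
\end{align}
Both are positive. Since $\Pi_a$ is the identity on $\one^\perp$, one has $\Bs(a)\le B_*$. For $a_*=\Sigma\one/\one^\top\Sigma\one$, the map $\Pi_{a_*}$ is the orthogonal projection on $\one^\perp$ for the norm $|\cdot|_\Sigma$. Therefore
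\begin{equation}\label{maxa}
B_*=\Bs(a_*)=\max_a\Bs(a)\,.
\end{equation}
The same factors $a_*$ arise in the static minimization of expected losses~\cite{Zoc21}.

\section{Dynamical Parameters and Rare Failures}\label{s4}
\subsection{Three results on the failure exponent}
A single heavy machine only provides an angle reference, whereas two heavy machines can swing slowly against each other. Accordingly we set $\nu_M=(1+m_2)^{-1/2}$ and $S_M=S(\nu_M)$. Up to constant factors,
\begin{equation}\label{SM}
S_M\asymp\min\{\tau,\ \tau^{1-\beta}(1+m_2)^{\beta/2}\}\,.
\end{equation}

\begin{thm}\label{th1}
\textit{Fix $D$. Let $\tau\to\infty$, and let $M$ depend on $\tau$ in any way such that $m_1=o(\tau)$ and $m_2=o(\tau^{2-2/\beta})$. Then $B\to\Bs(a_D)$.}
\end{thm}

\begin{thm}\label{th2}
\textit{Assume (N), and fix $D$ and $\delta>0$. There is $\tau_1$ such that, for all $\tau\ge\tau_1$ and all $M$,}
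\begin{equation}\label{two}
\frac{c}{1+S_M}\le B\le\frac{C\,\tau^\delta}{1+S_M}\,.
\end{equation}
\textit{If $M$ is restricted to the multiples of a fixed matrix $M_0$, this holds with $\delta=0$ and constants depending on $M_0$.}
\end{thm}

\begin{thm}\label{th3}
\textit{Assume (N) and fix $\bar d>0$. Then}
\begin{equation}\label{ceil}
\limsup_{\tau\to\infty}\ \sup_{M,\ D:\,d_i\le\bar d}B\ \le\ B_*\,,
\end{equation}
\textit{where the inertias range over all of $[0,\infty)^n$. If $\Sigma\one$ has positive entries, then $B\to B_*$ for $M=0$ and any fixed $D$ with $d_i\propto(\Sigma\one)_i$. For diagonal $\Sigma$ this means $d_i\propto\Sigma_{ii}$.}
\end{thm}

\begin{cor}\label{cor1}
\textit{Assume (N) and fix $D$. Let $M=\mu M_0$, where $M_0$ is fixed and has at least two positive entries. As $\tau\to\infty$, $B\to\Bs(a_D)$ if $\mu/\tau^{2-2/\beta}\to0$, and $B\to0$ if and only if $\mu/\tau^{2-2/\beta}\to\infty$.}
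\end{cor}

The proofs combine one lower bound with two constructions of failing disturbances.

\subsection{Tracking of the static state}
\begin{prop}\label{track}
\textit{Fix $D$. (a) For all $M$ and $\tau$, $B\ge c/(1+S_M)$. (b) Under the assumptions of Theorem~\ref{th1}, $\liminf B\ge\Bs(a_D)$.}
\end{prop}
\begin{IEEEproof}
Let $\eta$ be a test function with $I(\eta)\le I_0$. All auxiliary variables below vanish before $\eta$ starts. Split $\eta=\lo+\hi$ with the low-pass filter $\dot\eta_{\rm lo}=\nu_M(\eta-\lo)$. Since $\lo$ is an average of past values of $\eta$, Eq.~\eqref{sup} gives $\frac12|\lo(t)|_\Sigma^2\le I_0$. Equation~\eqref{comp} gives $\nu^2/(\nu^2+\nu_M^2)\le S_M/S(\nu)$, so that
\begin{equation}\label{hi}
\nu_M^{-2}\|\dot\eta_{\rm lo}\|^2=\|\hi\|^2\le CS_MI_0\,.
\end{equation}

Define a common frequency $w$ by $\dot w\tr M+w\tr D=\one^\top\lo$. Put $y=\dot w\tr M$ and
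\[
f=\lo-M\one\dot w-D\one w=\Pi_{a_D}\lo+(a_D-a_M)y\,,
\]
where $a_M=M\one/\tr M$ and the last term is absent if $M=0$. Then $f\in\one^\perp$. The signal $y$ is obtained from $\one^\top\lo$ through the transfer function $Q(\nu)={\rm i}\nu\tr M/(\tr D+{\rm i}\nu\tr M)$, and $|Q|\le1$. Hence
\begin{equation}\label{fy}
\|\dot f\|\le C\|\dot\eta_{\rm lo}\|\,,\qquad |y(t)|^2\le CI_0\int|Q|^2S\,{\rm d}\nu\,.
\end{equation}
The last integral is bounded. It tends to zero when $m_1/\tau\to0$, by dominated convergence in the variable $\nu\tau$.

Suppose that $f(t)$ stays in a fixed compact set $\mathcal K\subset\mathcal F$. Let $v=\dot\theta-w\one$ and $g=F(\theta)-f$, so that
\[
M\dot v+Dv+g=\hi\,.
\]
Let $x=\theta-\Theta(f)-\varphi\one$, with $\varphi(t)$ chosen so that $x_1=0$. We use the shifted potential $\mathcal U=U(\theta)-U(\Theta(f))-f^\top x$, familiar from Bregman storage functions~\cite{DeP18}. By compactness there is $r>0$ such that $|x|\le r$ implies
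\[
\theta\in\Omega\,,\qquad\mathcal U\ge c|x|^2\,,\qquad x^\top g\ge c|x|^2\,.
\]
Since $\dot{\mathcal U}=g^\top v-\dot f^\top x$, the energy $E=\frac12v^\top Mv+\mathcal U$ obeys
\[
\dot E=-v^\top Dv+v^\top\hi-\dot f^\top x\,.
\]
Next let $X=x^\top Mv$. Because $x_1=0$, it does not involve $m_1$, and $|X|\le\sqrt{m_2}\,|x|\,(v^\top Mv)^{1/2}$. Using $\dot x_1=0$ and $|\dot x|\le C(|v|+|\dot f|)$ we get, while $|x|\le r$,
\[
\dot X\le Cm_2|v|(|v|+|\dot f|)+|x|(|\hi|+C|v|)-c|x|^2 .
\]
Set $V=E+\zeta\nu_M^2X$, and recall that $\nu_M^2(1+m_2)=1$. For a small enough constant $\zeta>0$ we have $V\ge c|x|^2$ and
\begin{align*}
\dot V&\le-c|v|^2-c\nu_M^2|x|^2+|\dot f||x|\\
&\quad+C(|v|+\nu_M^2|x|)|\hi|+C|v||\dot f|\\
&\le C\left(|\hi|^2+\nu_M^{-2}|\dot f|^2\right).
\end{align*}
Integrating and using Eqs.~\eqref{hi} and~\eqref{fy} gives $|x|^2\le CS_MI_0$ for as long as $|x|\le r$. If $CS_MI_0<r^2$, then $|x|$ never reaches $r$, and $\eta$ is not failing.

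For (a), note that $|f|\le C\sqrt{I_0}$. Take for $\mathcal K$ a small ball around zero and $I_0=c/(1+S_M)$ with $c$ small. For (b), fix $I_0<\Bs(a_D)$. Then $\Pi_{a_D}\lo$ stays in a fixed compact subset of $\mathcal F$, and $y\to0$ uniformly. Thus $f$ stays in a slightly larger compact subset. Finally $S_M\to0$ by Eq.~\eqref{SM}.
\end{IEEEproof}

\subsection{Failure through a slow ramp}
\begin{prop}\label{ramp}
\textit{Let $\tau\to\infty$. (a) If $D$ is fixed and $m_1=o(\tau)$, then $\limsup B\le\Bs(a_D)$. (b) If $d_i\le\bar d$ and $m_2=o(\tau^2)$, then $\limsup B\le B_*$.}
\end{prop}
\begin{IEEEproof}
Let $\eta_*$ be a minimizer in Eq.~\eqref{Bst} with $a=a_D$ in case (a), and in Eq.~\eqref{Bstar} in case (b). Let $f_*=\Pi_{a_D}\eta_*$, which equals $\eta_*$ in case (b). By minimality, $\rho f_*\in\mathcal F$ for $|\rho|<1$, while $f_*\notin\mathcal F$. A maximal solution leaves every compact set, so $\Theta(\rho f_*)$ approaches $\partial\Omega$ as $\rho\uparrow1$.

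We work in the slow time $s=t/\tau$. The action of a given function of $s$ does not depend on $\tau$. By Eq.~\eqref{H1} with $\kappa=1/\tau$, it is bounded by $C$ times the squared $H^1({\rm d}s)$ norm. The correlation function $\psi_0$, defined as the inverse Fourier transform of $S$, satisfies $|\psi_0|\le\psi_0(0)=1$ and $I(\psi_0\eta_*)=\frac12|\eta_*|_\Sigma^2$.

Given $\delta>0$, there is a test function $\psi(s)$ with $|\psi|\le1$, $\psi=1$ on a plateau around $s=0$, and
\begin{equation}\label{psi}
I(\psi\eta_*)\le\tfrac12|\eta_*|_\Sigma^2+\delta\,.
\end{equation}
To obtain it, approximate $\psi_0$ by a test function in the action norm, hence also uniformly. Shift and normalize this function so that its largest modulus is its value $1$ at $s=0$. Then insert a short plateau at $s=0$ and mollify, which is an arbitrarily small change in $H^1$.

Fix a test function $\chi$ supported in the plateau, with $\chi(0)=1$. For $\rho<1$ close to $1$, choose a small $u$ with $\Theta(\rho f_*)+u\notin\Omega$, and put
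\[
\gamma(s)=\Theta(\rho\psi(s)f_*)+\chi(s)u\,.
\]
The first term is constant on the support of $\chi$. Hence $F(\gamma)=\rho\psi f_*+G$ with $\|G\|_{H^1}\le C_\chi|u|$, where $C_\chi$ does not depend on $\rho$.

Insert the path $\theta(t)=\gamma(t/\tau)+\varphi(t)\one$ into Eq.~\eqref{swing}. In case (a) take $\dot\varphi=\rho\psi\one^\top\eta_*/\tr D$. In case (b) take $\varphi=\theta_1^0-\gamma_1$, so that the heaviest node does not move. The resulting disturbance is failing and equals $\rho\psi\eta_*+G$ up to a remainder. For fixed $\gamma$, the $H^1({\rm d}s)$ norm of the remainder is $O((1+m_1)/\tau)$ in case (a) and $O(\bar d/\tau+m_2/\tau^2)$ in case (b). Let $\tau\to\infty$, then $\rho\uparrow1$ with $u\to0$, then $\delta\to0$.
\end{IEEEproof}

\subsection{Failure through resonant pumping}
A ramp is too short to move very heavy machines. We instead let them relax from a failed state and run this motion backward in time. Time reversal is the classical way to find escape paths in thermal equilibrium~\cite{Fre12}. Here the path must also stay slow, which we ensure by slaving the light nodes to the heavy ones to high order. We use the standard iterative improvement of slow manifolds~\cite{Mac04}, in a form whose error remains square integrable over arbitrarily long relaxation times.

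\begin{prop}\label{pump}
\textit{Assume (N), and fix $\bar d>0$ and $\sigma\in(0,1)$. There is $\mu_0$ with the following property. If $m_2\ge\mu\ge\mu_0$, if no inertia lies in the interval $(\mu^{1-\sigma},\mu)$, and if $d_i\le\bar d$, then for all $\tau$}
\[
B\le C/S(\mu^{-1/2})\,.
\]
\end{prop}
\begin{IEEEproof}
Let $h$ be the set of heavy nodes, $m_i\ge\mu$, and $\ell$ the possibly empty set of the others. Write $\theta=(q,z)$ and $\theta^0=(q^0,z^0)$ accordingly. There are finitely many such splittings, so we may fix one.

\emph{Step 1: Static elimination of the light nodes.}
For a unit vector $u\perp\one$ of heavy angles, put $q=q^0+ru$ and continue $z$ from $z^0$ by
\[
{\rm d}z/{\rm d}r=-\LL_{\ell\ell}^{-1}\LL_{\ell h}u\,,
\]
for as long as $\LL_{\ell\ell}$ is invertible. This preserves $F_\ell=0$. It defines a smooth map $z=\Phi(q)$ on an open star-shaped set, which we extend by $\Phi(q+\varphi\one)=\Phi(q)+\varphi\one$. The reduced potential $\bar U(q)=U(q,\Phi(q))$ satisfies
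\[
\nabla\bar U=F_h(q,\Phi(q))\,,\qquad\partial_r^2\bar U=(\partial_r\theta)^\top\LL\,\partial_r\theta\,.
\]

Let $r_0(u)$ be the supremum of the radii up to which the curve stays in $\overline\Omega$. The set $\{\theta\in\overline\Omega:F_\ell=0\}$ is compact modulo rotations. By (N), $\LL_{\ell\ell}^{-1}$ is bounded in a neighborhood of it. Thus $r_0$ is bounded, and each curve continues with uniformly bounded derivatives up to $r_0(u)+r_1$, for some $r_1>0$ independent of $u$. We have $\partial_r^2\bar U\ge0$ on $[0,r_0]$, and $\partial_r^2\bar U\ge c$ near $r=0$. After decreasing $r_1$, it follows that $\partial_r\bar U>0$ on $(0,r_0]$ and $\partial_r\bar U\ge c_1>0$ on $[r_0,r_0+r_1]$, uniformly in $u$.

Set $e=\inf_u\bar U(q^0+r_0(u)u)+c_1r_1/2$. Along each ray, $\bar U$ increases to $e$ and crosses this level transversally before $r_0+r_1$. The crossing radius is therefore continuous in $u$. Let $K$ be the union of the segments from $q^0$ to the crossings and of their rotations. It is compact modulo rotations and has three properties:
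\begin{enumerate}
\item[(i)] $\bar U\ge\bar U(q^0)$ on $K$, and $\bar U=e$ on $\partial K$;
\item[(ii)] the only critical points of $\bar U$ in $K$ are the rotations of $q^0$;
\item[(iii)] some $q^*\in K$ has $\bar U(q^*)<e$ and $(q^*,\Phi(q^*))\notin\overline\Omega$.
\end{enumerate}
For (iii), choose $u$ close to the infimum defining $e$, and a suitable $r$ slightly above $r_0(u)$.

\emph{Step 2: Dynamic elimination of the light nodes.}
Put $\kappa=\mu^{-1/2}$, $\lambda=\mu^{-\sigma}$, $\tilde M=M/\mu$ and $A=\tilde M_{hh}^{-1}$. Then $A$ has norm at most $1$, and $\tilde M_{\ell\ell}$ has norm at most $\lambda$. We work on
\[
\mathcal X=\{(q,p):\ q\in K,\ \tfrac12|p|^2\le e-\bar U(q^0)\}\,.
\]
A function $Z(q,p)$ defines a flow in a time $s$,
\begin{equation}\label{flow}
q'=p\,,\qquad p'=-A\,[F_h(q,Z)+\kappa p]\,.
\end{equation}
Let $\partial_Z$ be the derivative along this flow. We want the residual of the light nodes,
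\[
R_Z=\tilde M_{\ell\ell}\,\partial_Z^2Z+F_\ell(q,Z)\,,
\]
to be small.

In this step, $O(\xi)$ denotes a smooth function, invariant under rotations of $q$, whose derivatives of each order $j\ge0$ are bounded on $\mathcal X$ by $C_j\xi$, uniformly in $M$ and $\mu$. We write $O_*(\xi)$ for a linear combination of the components of $p$ and of $A\nabla\bar U(q)$ with $O(\xi)$ coefficients. Such a function is itself $O(\xi)$.

Let $Z$ and $\tilde Z$ be of the form $\Phi+O_*(\lambda)$. Taylor's formula with integral remainder gives
\begin{equation}\label{acc}
p'=-A\nabla\bar U+O_*(\lambda+\kappa)\,.
\end{equation}
Hence $\partial_Z$ maps $O(\xi)$ into $O_*(\xi)$, and $\partial_ZZ=O_*(1)$. If $Z-\tilde Z=O_*(\xi)$, the two vector fields differ by $O_*(\xi)$, and only in their $p$ component. It follows that
\begin{align}
\partial_Z^2Z-\partial_{\tilde Z}^2\tilde Z&=\partial_Z^2(Z-\tilde Z)+\partial_Z(\partial_Z-\partial_{\tilde Z})\tilde Z\nonumber\\
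&\quad+(\partial_Z-\partial_{\tilde Z})\partial_{\tilde Z}\tilde Z=O_*(\xi)\,.\label{diff}
\end{align}

Let $H=\LL_{\ell\ell}(q,\Phi(q))$, so that $H^{-1}=O(1)$. Define
\[
Z_0=\Phi\,,\qquad Z_{j+1}=Z_j-H^{-1}R_{Z_j}\,.
\]
We claim that $R_{Z_j}=O_*(\lambda^{j+1})$. This holds for $j=0$ because $F_\ell(q,\Phi)=0$. If it holds up to $j$, then $Z_j$ and $Z_{j+1}$ are $\Phi+O_*(\lambda)$, and their difference is $O_*(\lambda^{j+1})$. By Eq.~\eqref{diff} and Taylor's formula,
\begin{align*}
R_{Z_{j+1}}&=R_{Z_j}+[H+O(\lambda)](Z_{j+1}-Z_j)+O_*(\lambda^{j+2})\\
&=O_*(\lambda^{j+2})\,.
\end{align*}
Take $Z=Z_N$ with $N=\lceil1/\sigma\rceil$. Then $R=R_Z=O_*(\kappa^2)$.

\emph{Step 3: Relaxation.}
Solve Eq.~\eqref{flow} from $(q^*,0)$ and set $\theta(s)=(q,Z(q,p))$. For large $\mu$, $\theta(0)\notin\Omega$ by (iii). By construction,
\begin{equation}\label{approx}
\tilde M\theta''+F(\theta)=(-\kappa p,\,R)\,.
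\end{equation}
Let $Y^2=|p|^2+|p'|^2$. For large $\mu$, Eq.~\eqref{acc} gives $|A\nabla\bar U|\le2(|p|+|p'|)$. Every $O_*(\xi)$ function is thus bounded by $C\xi Y$, and so is each of its derivatives along the flow. In particular, while the solution is in $\mathcal X$,
\begin{equation}\label{Y}
|\theta'|+|\theta''|+|\theta'''|\le CY\,,\qquad|R|+|R'|\le C\kappa^2Y\,.
\end{equation}
The energy $E=\frac12\theta'^\top\tilde M\theta'+U(\theta)$ then satisfies
\[
E'=-\kappa|p|^2+z'^\top R\le-\kappa|p|^2+C\kappa^2Y^2 .
\]
Moreover $(p^\top p')'\ge|p'|^2-C|p|Y\ge\frac12Y^2-C_1|p|^2$ for some constant $C_1$. For large $\mu$, the function $V=E-\kappa\,p^\top p'/C_1$ therefore obeys
\begin{equation}\label{Vp}
V'\le-c\kappa Y^2 .
\end{equation}
On $\mathcal X$ it differs from $\frac12p^\top\tilde M_{hh}p+\bar U(q)$ by at most $C(\lambda+\kappa)$. The latter expression is at least $e$ on $\partial\mathcal X$, by (i) and $\tilde m_i\ge1$ for $i\in h$. Initially it equals $\bar U(q^*)<e$. For large $\mu$ the solution thus never leaves $\mathcal X$, and Eq.~\eqref{Vp} yields
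\begin{equation}\label{intY}
\int_0^\infty Y^2\,{\rm d}s\le C/\kappa\,.
\end{equation}
Since $Y^2$ has a bounded derivative, $Y\to0$. Then $Z-\Phi\to0$ and, $A$ being invertible, $\nabla\bar U(q)\to0$. By (ii), $\theta(s)\to\theta^0$ modulo rotations.

\emph{Step 4: Time reversal.}
For $t\le0$, consider the path $t\mapsto\theta(-\kappa t)$. By Eq.~\eqref{approx} it solves Eq.~\eqref{swing} with
\[
\eta=(-\kappa p,\,R)-\kappa D\theta'\,,
\]
evaluated at $s=-\kappa t$. Equation~\eqref{Y} gives $|\eta|+|\eta'|\le C\kappa Y$. By Eq.~\eqref{intY},
\begin{equation}\label{cost}
\int_{-\infty}^0\!\left(|\eta|^2+\kappa^{-2}|\dot\eta|^2\right){\rm d}t\le C\kappa\!\int_0^\infty\! Y^2{\rm d}s\le C\,.
\end{equation}
To start from rest, use a smooth cutoff on $s_1\le s\le s_1+1$ to join $\theta(s)$ to the rotation of $\theta^0$ nearest to $\theta(s_1)$. On this window, the distance to that rotation and the first three derivatives of $\theta$ tend to zero as $s_1\to\infty$. For any given $M$, the added cost in Eq.~\eqref{cost} thus tends to zero. Extend $\eta$ to $t>0$ by $\eta(t)=\eta(-t)$. By rotation invariance the result is a failing disturbance, and Eq.~\eqref{H1} bounds its action by $C/S(\kappa)$.
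\end{IEEEproof}

\subsection{Proof of the three theorems}
\begin{IEEEproof}
Theorem~\ref{th1} follows from Propositions~\ref{track}(b) and~\ref{ramp}(a). The lower bound in Theorem~\ref{th2} is Proposition~\ref{track}(a).

We prove the upper bound in Theorem~\ref{th2} with constants that depend on $D$ only through a bound $\bar d$ on the $d_i$. We may assume $\delta<1$. By Eq.~\eqref{SM},
\begin{equation}\label{split}
m_2>\tau^{3/2}\quad\Longrightarrow\quad S_M\ge c\,\tau^{1/2}\,.
\end{equation}
If $S_M<1$ and $\tau$ is large, then $m_2\le\tau^{3/2}$, and Proposition~\ref{ramp}(b) gives $B\le B_*+1$.

If $S_M\ge1$, then $1+m_2\ge c\tau^{2-2/\beta}$. Thus $\bar\mu=\min\{m_2,\tau^2\}$ is large with $\tau$, and $S(\bar\mu^{-1/2})\ge cS_M$. Put $\sigma=\delta/(2n)$ and $\mu^{(j)}=\bar\mu^{(1-\sigma)^j}$. At most $n-2$ inertias are smaller than $\bar\mu$. Hence one of the $n-1$ intervals $(\mu^{(j+1)},\mu^{(j)})$, $0\le j\le n-2$, contains none of them. Its upper end $\mu$ satisfies $\mu\ge\bar\mu^{1-\delta/2}\ge\tau^{-\delta}\bar\mu$. By Eq.~\eqref{comp}, $S(\mu^{-1/2})\ge c\tau^{-\delta}S_M$, and Proposition~\ref{pump} gives $B\le C\tau^\delta/S_M$. If $M$ is a multiple of $M_0$, take instead for $\mu$ the smallest positive inertia. It is at least $cm_2$, so the factor $\tau^\delta$ is not needed.

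For Theorem~\ref{th3}, Proposition~\ref{ramp}(b) covers all $M$ with $m_2\le\tau^{3/2}$. For all other $M$, Eq.~\eqref{split} and the bound just proved, with $\delta=1/4$, give $B\le C\tau^{-1/4}$. Attainment follows from Theorem~\ref{th1} and Eq.~\eqref{maxa}. Corollary~\ref{cor1} follows from Theorems~\ref{th1} and~\ref{th2} and Eq.~\eqref{SM}.
\end{IEEEproof}

\textit{Remark 1: The ceiling~\eqref{ceil} also holds if a feedback $\Gamma*\dot\theta$ is added to the left-hand side of Eq.~\eqref{swing}, and the supremum includes all causal matrix kernels $\Gamma$ whose norm has integral at most $\bar d$. The proof of Proposition~\ref{ldp} is unchanged. In Propositions~\ref{ramp}(b) and~\ref{pump}, damping enters only through the $L^2$ norms of $D\dot\theta$ and $D\ddot\theta$, and Young's inequality bounds the new term in the same way. Linear governors and wide-area frequency controllers with a bounded gain of this kind therefore cannot beat $B_*$ either. Integral control is not covered.}

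\textit{Remark 2: Theorem~\ref{th3} compares each design with the best distribution of damping. It does not exclude that inertia improves a grid whose damping is poorly placed. When $\Sigma\one$ has positive entries, it shows that redistributing the existing damping asymptotically achieves at least as much.}

\textit{Remark 3: The primary control effort computed in Ref.~\cite{Tyl21} decreases when inertia is scaled up. Corollary~\ref{cor1} shows that the same operation eventually destroys the static margin. A small effort is thus no certificate of a small failure probability. The collapse is a nonlinear and inhomogeneous counterpart of the variance growth found in Ref.~\cite{Tyl19}.}

\section{Applications}\label{s5}
\subsection{Pole slipping in radial networks}
A grid may leave $\Omega$ and return to it. On trees we can show that, in the regime of Theorem~\ref{th1}, a complete loss of synchrony is no less likely at the level of exponents.

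Let the network be a tree with all $\alpha_{ij}=\pi$. Then $\Omega$ is the set where all line angles are smaller than $\pi/2$ in modulus. For a line $l$ with susceptance $b_l$, let $\one_l$ be the indicator vector of the nodes on one side of it. Its operating flow is $P_l=\one_l^\top P$, and we put $g_l=\one_l-(\one_l^\top a_D)\one$.

\begin{cor}
\textit{Fix $\Lambda\ge\pi/2$, and redefine failure as some line angle reaching $\Lambda$ in modulus. On a tree, under the assumptions of Theorem~\ref{th1}, the corresponding exponent converges to}
\begin{equation}\label{tree}
\min_l\frac{(b_l-|P_l|)^2}{2\,g_l^\top\Sigma g_l}\,.
\end{equation}
\end{cor}
\begin{IEEEproof}
On a tree, $\mathcal F$ is defined by $|P_l+\one_l^\top f|<b_l$ for all $l$, so Eq.~\eqref{tree} equals $\Bs(a_D)$. Proposition~\ref{ldp} applies verbatim to the new exponent. That exponent is at least $B$, so Theorem~\ref{th1} gives the lower bound.

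For the upper bound, take a minimizing line $l$, the corresponding $\eta_*$, and $\eta=(1+\delta)\psi(t/\tau)\eta_*$ with $\psi$ as in Eq.~\eqref{psi}. With $\phi_l$ the angle across $l$, the quantity $\Xi=g_l^\top(M\dot\theta+D\theta)$ satisfies
\[
\dot\Xi=g_l^\top\eta+P_l-b_l\sin\phi_l\,.
\]
On the plateau of $\psi$, $|\dot\Xi|\ge\delta(b_l-|P_l|)$, so $\Xi$ changes by an amount proportional to $\tau$. On the other hand, $|\dot\theta_i|\le\sup_t|\eta_i-F_i|/d_i$ gives $M\dot\theta=o(\tau)$. Since $g_l^\top D\one=0$, the term $g_l^\top D\theta$ is bounded as long as all line angles stay below $\Lambda$. For large $\tau$ one of them must therefore reach $\Lambda$. Now let $\delta\to0$.
\end{IEEEproof}

For two nodes with independent noises of variances $\epsilon^2\sigma_1^2$ and $\epsilon^2\sigma_2^2$, Eq.~\eqref{tree} reads
\[
\frac{(b_{12}-|P_1|)^2\,(d_1+d_2)^2}{2\,(d_2^2\sigma_1^2+d_1^2\sigma_2^2)}\,.
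\]
It is largest for $d_i\propto\sigma_i^2$, where it equals $B_*=\frac12(b_{12}-|P_1|)^2(\sigma_1^{-2}+\sigma_2^{-2})$. The gain over uniform damping is unbounded as the two variances become more unequal.

\subsection{Time scales and the Kolmogorov spectrum}
Assume (N), fix $D$, and let $M=\tau^{\gamma}M_0$ with $M_0$ as in Corollary~\ref{cor1}. For exponentially correlated noise, $B\to\Bs(a_D)$ if $\gamma<1$, while $B\asymp\tau^{1-\gamma}$ for $1\le\gamma\le2$. The threshold is reached when the relaxation times $m_i/d_i$ become comparable to $\tau$. This is the criterion that Ref.~\cite{Tyl21} proposed for the control effort.

For the Kolmogorov spectrum the threshold moves to $\gamma=4/5$, and
\[
B\asymp\tau^{-(5\gamma-4)/6}\,,\qquad 4/5\le\gamma\le2\,.
\]
For $4/5<\gamma<1$, the noise is slower than all relaxation times and oscillation periods of the grid, and yet $B\to0$. Comparing time scales is then not enough to justify a static risk assessment. The spectral density at the slowest electromechanical frequency must be small as well.

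\section{Conclusion}\label{s6}
We have determined how inertia affects rare failures of nonlinear lossless grids under slow Gaussian fluctuations. Below a threshold, the failure exponent is asymptotically a static margin fixed by the power flow and by the distribution of damping. For almost all injections, inertia far above that threshold removes the margin, and no inertia distribution raises the exponent beyond $B_*$. For spatially uncorrelated noise, $B_*$ is reached without inertia by placing damping in proportion to the noise variance, on every network.

These statements are asymptotic. The weak-noise limit is taken first, all nodes are noisy, and the constants depend on the network and have not been estimated for real grids. Theorems~\ref{th2} and~\ref{th3} concern the exit from the secure region rather than completed pole slips. We do not know whether the factor $\tau^\delta$ in Eq.~\eqref{two} can always be removed. Our results do not address frequency limits or sudden faults, against which inertia keeps its usual role. Ohmic losses and the non-Gaussian increments of wind power~\cite{Mil13,Hin19} are natural next steps.

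\end{document}
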